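# Bounded Surrogates Make Stochastic AUPRC Maximization Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for maximizing the area under the precision-recall curve (AUPRC) optimize a ratio of soft ranks, in which each comparison of two scores is replaced by a surrogate function $\ell$. Their guarantees concern this ratio only. In this paper, we determine exactly when maximizing the ratio maximizes AUPRC. Under a standard smoothness condition, we show that (i) the objective is Bayes consistent if and only if $\ell$ is bounded. Every convex choice fails, including the usual squared hinge, and confining the scores to an interval makes every choice fail. (ii) For the sigmoid at any fixed temperature, an objective gap of $\epsilon$ implies an AUPRC regret of at most $12\epsilon\log(e/\epsilon)$, however imbalanced the classes are. No $\ell$ achieves a better order. (iii) The sigmoid objective is a lower bound on the true AUPRC of the isotonically calibrated model. Maximizing it over any scale-invariant class therefore matches the best AUPRC in that class, even under misspecification. We characterize all $\ell$ with this property and give a finite-sample version. The main tool is a rearrangement inequality for averages over fractional tournaments.

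## 1 INTRODUCTION

AUPRC is a standard performance measure for classification with rare positives. Consider a training set of $n$ examples, $m$ of them positive. The average precision (AP) of a score function $s$ averages, over the positive examples, the rank among positives divided by the overall rank. Ranks are not differentiable, so a common approach (Qin et al., 2010; Brown et al., 2020; Qi et al., 2021) is to maximize

$$
\widehat{\mathrm{AP}}(s)=\frac1m\sum_{i:\,y_i=1}\frac{\sum_{j=1}^n \ell\big(s(x_j)-s(x_i)\big)\,\mathbb I(y_j=1)}{\sum_{j=1}^n \ell\big(s(x_j)-s(x_i)\big)}. \tag{1}
$$

Here $\ell$ is typically the squared hinge $(\gamma+z)_+^2$ or the sigmoid $1/(1+e^{-\gamma z})$.

Much is known about optimizing (1). Qi et al. (2021) find an $\epsilon$-stationary point in $O(1/\epsilon^5)$ iterations. Wang, Yang, Zhang and Yang (2022), whose paper is our starting point, reduce this to $O(1/\epsilon^4)$ with their MOAP and ADAP algorithms. Their theory treats both surrogates alike, and their experiments use the squared hinge with scores squashed into $[0,1]$.

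However, these results leave open whether solving (1), even globally and with unlimited data, yields a good AUPRC. The usual calibration arguments do not apply. The objective is not a sum over examples or pairs. Moreover, $\ell$ occurs in both the numerator and the denominator, so (1) is neither an upper nor a lower bound on AP. This paper answers the question with the following contributions.

- We prove that the objective is consistent if and only if $\ell$ is bounded. For unbounded $\ell$, every ranking is arbitrarily close to one whose objective value is nearly optimal.
- We show that bounding the scores is inconsistent for every $\ell$. Under heavy imbalance, the squashed unit-margin squared hinge measures the largest *rectangle* under the precision-recall curve instead of the area.
- For a class of *balanced* surrogates that contains all sigmoids, we prove a regret bound of the optimal order $\epsilon\log(1/\epsilon)$. It depends on neither the temperature nor the class prior.
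- We prove that the balanced surrogates are exactly those that remain valid for every scale-invariant model class, after one isotonic regression. For them, the training objective certifies the test AUPRC of whichever model an optimizer returns.

Table 1 summarizes the results.

**Table 1:** Guarantees on AUPRC when the surrogate objective is within $\epsilon$ of its supremum.

| Surrogate | Consistent | AUPRC regret | Valid for all scale-invariant classes |
|---|---|---|---|
| Unbounded (e.g., any convex $\ell$) | No | does not vanish | No |
| Any $\ell$, scores in a fixed interval | No | does not vanish | not applicable |
| Bounded, not balanced | Yes | $O_{\ell,\pi}(\epsilon^{1/9})$ | No |
| Balanced (e.g., sigmoid) | Yes | $\Theta(\epsilon\log(1/\epsilon))$ | Yes |

## 2 RELATED WORK

**AUPRC/AP Optimization.** Later algorithms for (1) improve the complexity of finding stationary points (Wang and Yang, 2022; Jiang et al., 2022). Less is known about the relation between (1) and AP. Qin et al. (2010) bound the error of the sigmoid approximation when the temperature is small compared with the gaps between scores. At a fixed temperature this condition fails as the sample grows. Ramzi et al. (2021) observe that the sigmoid objective is not a lower bound on AP, and Wen et al. (2022) note that a single $\ell$ in both places makes the relation hard to analyze. Both papers modify the objective. We analyze the unmodified objective, which remains in use (Psomas et al., 2026). To our knowledge, its consistency has not been determined before.

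**Surrogate Consistency.** Bartlett et al. (2006) characterize consistent classification losses. For the area under the ROC curve (AUROC), Gao and Zhou (2015) show that smooth convex pairwise losses such as the squared hinge are consistent. Dhanjal et al. (2015) treat the sigmoid, and Agarwal (2014) gives square-root regret bounds for strongly proper losses. Calauzènes et al. (2012) rule out convex calibrated scoring objectives for AP on finite lists with arbitrarily dependent labels. That result does not cover (1), which is nonconvex and is applied here to one list of i.i.d. examples. Rescaling a bounded loss to compete with the best model in a class is an idea used by McAllester and Keshet (2011).

**Convex Hulls and Tournaments.** The convex hull of the ROC curve gives the achievable precision-recall curve (Davis and Goadrich, 2006), and isotonic regression computes this hull (Fawcett and Niculescu-Mizil, 2007). Our rearrangement inequality uses the observation behind Landau's (1953) theorem on score sequences: any group of players wins, in total, at least all the games played inside the group.

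## 3 MAIN RESULTS

**Notation.** Let $P$ be the distribution of $(x,y)$, with $x$ in a Euclidean space and $y\in\{\pm1\}$. Put $\pi=P(y=1)>0$ and $\eta(x)=P(y=1\mid x)$. Let $\alpha$ be the law of $x$ given $y=1$, and let $\mu$ be the law of $x$ divided by $\pi$, so that $d\alpha=\eta\,d\mu$. We write $\mu(\phi)=\int\phi\,d\mu$. We call $P$ *atomless* if the law of $x$ has no atoms.

A *score function* is any bounded measurable real function, with no common bound imposed. It is *tie-free* if $s(x)$ has no atoms. Ties are broken by an independent uniform variable, which we treat as an extra coordinate of $x$. This gives a total order $\succ$. A *top segment* is an upper set of this order, and $Q_x=\{x':x'\succ x\}$.

**Preliminaries.** Let $R_s(\tau)$ be the least $\mu$-mass of a top segment with $\alpha$-mass $\tau$. The precision at recall $\tau$ is $\tau/R_s(\tau)$, and the AUPRC is

$$
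A(s)=\int\frac{\alpha(Q_x)}{\mu(Q_x)}\,d\alpha(x)=\int_0^1\frac{\tau}{R_s(\tau)}\,d\tau .
$$

Its maximum is $A^*=A(\eta)$, and we write $R^*=R_\eta$. The population surrogate is

$$
A_\ell(s)=\int\frac{p(s(x))}{r(s(x))}\,d\alpha(x),\qquad
p(z)=\int\ell(s-z)\,d\alpha,\qquad r(z)=\int\ell(s-z)\,d\mu .
$$

For the empirical distribution this is exactly (1). Put $A_\ell^*=\sup_sA_\ell(s)$. We call $\ell$ *consistent* if, for every atomless $P$, $A_\ell(s_k)\to A_\ell^*$ implies $A(s_k)\to A^*$. The following assumption is in force throughout.

**Assumption 1.** The function $\ell:\mathbb R\to[0,\infty)$ is nondecreasing, $\ell(-\infty)=0$, $\ell'$ is $L$-Lipschitz, and $\ell'(0)>0$.

**Remark 1.** The squared hinge, the softplus and the sigmoid satisfy Assumption 1. A distribution is atomless as soon as one feature is continuous.

### 3.1 Consistency of the AP Surrogate

**Theorem 1.** *The surrogate $\ell$ is consistent if and only if it is bounded. More precisely, let $P$ be atomless.*

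*(a) If $\ell$ is unbounded, then $A_\ell^*=\operatorname{ess\,sup}\eta$. For every score function $s$ there are $s_k$ with $A_\ell(s_k)\to A_\ell^*$ and $A(s_k)\to A(s)$.*

*(b) If $\ell$ is bounded, then $A^*-A(s)\le C\,(A_\ell^*-A_\ell(s))^{1/9}$ for all $s$, where $C$ depends only on $\ell$ and $\pi$.*

**Remark 2.** Every convex $\ell$ falls under (a). A tiny set with a very high score then dominates all soft ranks, and the objective ignores the order of the other points.

Wang et al. (2022) keep the loss values bounded by bounding the scores. This does not restore consistency.

**Theorem 2.** *(a) Let $x$ be uniform on $[0,1]$ and $\eta(x)=x$. For every $\ell$ and every $D>0$, there is an exact maximizer $s$ of $A_\ell$ among $[0,D]$-valued score functions with $A(s)<A^*$.*

*(b) Let $\ell(z)=(1+z)_+^2$ and restrict the scores to $[0,1]$. Fix an atomless distribution, and add to $\mu$ a mass $N$ of new points with $\eta=0$. This changes neither $R^*$ nor $A^*$. As $N\to\infty$,*

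$$
\sup_{0\le s\le1}A_\ell(s)\ \longrightarrow\ \Gamma:=\sup_{0<\tau\le1}\ \tau\cdot\frac{\tau}{R^*(\tau)} .
$$

*For each $\theta\in(0,1)$ there is an instance with $A^*=\theta+\theta\log(1/\theta)$ and a score function whose surrogate gap tends to $0$ while its AUPRC tends to $\theta$.*

**Remark 3.** The number $\Gamma$ is the largest product of recall and precision. For $\theta=1/e$ the limiting regret is $1/e$. As $\theta\to0$, the fraction of the optimal AUPRC that is attained tends to zero.

### 3.2 An Optimal Regret Bound for Balanced Surrogates

We call $\ell$ **balanced** if it is bounded and

$$
\mathbb E\,\ell(Z-Z')\ge\tfrac12\sup\ell\qquad\text{for all i.i.d. real random variables }Z,Z'. \tag{2}
$$

It suffices that $\ell(z)+\ell(-z)\ge\sup\ell$ for all $z$. For example, $1/(1+e^{-\gamma z-b})$ with $\gamma>0$ is balanced exactly when $b\ge0$.

**Theorem 3.** *(a) Let $\ell$ be balanced. For every $P$ and $s$, the number $\epsilon=A^*-A_\ell(s)$ is nonnegative, and*

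$$
A^*-A(s)\le12\,\epsilon\log\frac{eA^*}{\epsilon},
$$

*where the right side is $0$ for $\epsilon=0$. If $P$ is atomless, then $A_\ell^*=A^*$, so $\epsilon$ is the surrogate gap.*

*(b) For every $\ell$, $\pi\le1/2$ and $\epsilon\in(0,1)$, there are an atomless $P$ with prior $\pi$ and a score function $s$ such that $A^*=A_\ell^*=1$, $A_\ell(s)\ge1-\epsilon$ and $A^*-A(s)\ge\epsilon\log(1/\epsilon)$.*

**Remark 4.** Dividing by $A^*$ turns (a) into the same bound between *relative* errors. It therefore stays informative when positives are so rare that $A^*$ is small.

### 3.3 Arbitrary Model Classes and Finite Samples

The main reason to maximize AUPRC directly is that the model class may contain no Bayes-optimal ranker. We now treat this case.

Let $\Phi(t)$ be the $\alpha$-mass of the top segment of $s$ with $\mu$-mass $t$, and let $\bar\Phi$ be its least concave majorant. The *isotonic calibration* of $s$ is $\bar s(x)=\bar\Phi'(\mu(Q_x))$. It is a nondecreasing function of $s$, so it merges adjacent scores but never reverses them. On a sample it is computed by pooling adjacent violators.

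A class $\mathcal H$ of score functions is *scale-invariant* if it is closed under multiplication by positive numbers. Linear models on bounded features are an example, as are networks with a linear last layer. Let $A^*_{\mathcal H}$ be the supremum of $A$ over the tie-free members of $\mathcal H$.

**Theorem 4.** *The following are equivalent.*

*(a) The surrogate $\ell$ is balanced.*

*(b) $A_\ell(s)\le A(\bar s)$ for every $P$ and every $s$.*

*(c) $A_\ell^*=A^*$ for every atomless $P$.*

*(d) For every $P$, every scale-invariant $\mathcal H$ and every $s\in\mathcal H$,*

$$
A^*_{\mathcal H}-A(\bar s)\ \le\ \sup_{\mathcal H}A_\ell-A_\ell(s).
$$

*If $\ell$ is not balanced, the left side in (d) can stay above a positive constant while the right side tends to zero.*

Part (b) allows atoms, so it applies to the training objective. This leads to our last result. Let $\hat s=g\circ s$, where $g$ is any nondecreasing extension of the isotonic calibration computed on the training set.

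**Theorem 5.** *Let $\ell$ be balanced. Suppose that the sets $\{s>\theta\}$ and $\{s\ge\theta\}$, with $s\in\mathcal H$ and $\theta\in[-\infty,\infty]$, form a suitably measurable class of VC dimension $d$. Draw $n$ i.i.d. examples, let $m$ be the number of positives, and put*

$$
\zeta=24\sqrt{\frac{d\log(2n+1)+\log(16/\delta)}{m}} .
$$

*With probability at least $1-\delta$, either $m=0$ or every $s\in\mathcal H$ satisfies*

$$
A(\hat s)\ge\widehat{\mathrm{AP}}(s)-\zeta
$$

*and, if $\mathcal H$ is scale-invariant,*

$$
A(\hat s)\ge A^*_{\mathcal H}-\Big(\sup_{\mathcal H}\widehat{\mathrm{AP}}-\widehat{\mathrm{AP}}(s)\Big)-2\zeta .
$$

**Remark 5.** The first inequality requires no optimality, so it holds at every iterate of every optimizer. For linear scores on bounded features, the sigmoid satisfies the assumptions of Wang et al. (2022) without any squashing. MOAP and ADAP can thus be run on it unchanged.

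## 4 CONCLUSION AND FUTURE WORK

We have characterized when the standard objective of stochastic AUPRC maximization represents AUPRC. Boundedness of $\ell$ is equivalent to consistency, and balance is equivalent to validity for all scale-invariant classes. The results support using a sigmoid on unsquashed scores, followed by isotonic calibration.

The objective remains nonconvex, and we do not prove that a stochastic method reaches its supremum. Finding conditions for this is the main open problem. We have also not optimized the exponent in Theorem 1(b).

## Appendix A NOTATIONS AND BASIC FACTS

Multiplying $\ell$ by a constant does not change $A_\ell$, so we take $\sup\ell=1$ whenever $\ell$ is bounded. Assumption 1 implies that $\ell$ and $\ell'$ are positive near $0$. We use the following facts.

**(F1)** If $\rho$ is a finite measure with $\rho\ll\mu$, then $x\mapsto\rho(Q_x)$ sends $\rho$ to Lebesgue measure on $[0,\rho(1)]$. In particular, $\tau(x)=\alpha(Q_x)$ is uniform under $\alpha$. Also $r(s(x))\ge\ell(0)\mu(Q_x)>0$ almost everywhere.

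**(F2)** By the Neyman–Pearson lemma, $R^*$ is convex and $\mu(\phi)\ge R^*(\alpha(\phi))$ for every measurable $\phi$ with values in $[0,1]$.

**(F3)** Every continuous convex $R$ on $[0,1]$ with $R(0)=0$ and $R'\ge1$ is the curve $R^*$ of an atomless distribution $P_R$. Indeed, take $d\mu=R'(t)\,dt$ and $\eta=1/R'$ on $(0,1)$.

**(F4)** If $P$ is atomless, some tie-free $s^*$ has $R_{s^*}=R^*$. To see this, order the points by $\eta$, break ties by a fixed Borel injection into $\mathbb R$, and let $-s^*(x)$ be the $\mu$-mass above $x$.

**(F5)** If $\ell$ is bounded and $s$ is tie-free, then $A_\ell(\lambda s)\to A(s)$ as $\lambda\to\infty$, by dominated convergence.

Since $\ell(-\infty)=0$, we have

$$
p(z)=\int\alpha\{s>z+t\}\,\ell'(t)\,dt,\qquad r(z)=\int\mu\{s>z+t\}\,\ell'(t)\,dt. \tag{3}
$$

Let $\nu$ be a compactly supported law on $\mathbb R$ with tail $T(\theta)=\nu(\theta,\infty)$, and let $R$ be as in (F3). Define

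$$
p_\nu(z)=\int T(z+t)\ell'(t)\,dt,\qquad r_{\nu,R}(z)=\int R(T(z+t))\ell'(t)\,dt,\qquad \Psi(\nu,R)=\int\frac{p_\nu}{r_{\nu,R}}\,d\nu .
$$

**Lemma 1 (Sorting).** *(i) If $s$ has law $\nu$ under $\alpha$, and $\mu\{s>\theta\}\ge R(\alpha\{s>\theta\})$ for all $\theta$, then $A_\ell(s)\le\Psi(\nu,R)$.*

*(ii) If $P$ is atomless, then $\Psi(\nu,R^*)\le A_\ell^*$. If also $\eta>0$ almost everywhere, the value $\Psi(\nu,R^*)$ is attained by a nondecreasing function of $s^*$ with values in the support of $\nu$.*

*Proof.* Part (i) follows from (3).

For (ii), put $\tau^*(x)=\alpha\{s^*>s^*(x)\}$. Then $\tau^*$ is uniform under $\alpha$, and $\mu\{\eta>0,\ \tau^*<t\}=R^*(t)$. Let $q$ be the nonincreasing quantile function of $\nu$, so that $q(t)>\theta$ exactly when $t<T(\theta)$. Set $s=q(\tau^*)$ where $\eta>0$, and $s=-K$ elsewhere. By (3),

$$
p=p_\nu,\qquad r(z)=r_{\nu,R^*}(z)+\ell(-K-z)\,\mu\{\eta=0\}.
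$$

Letting $K\to\infty$ proves the claim. ∎

## Appendix B PROOF OF THEOREM 1

**Part (a).** Let $\eta^*=\operatorname{ess\,sup}\eta$. Each ratio $p/r$ is a weighted average of $\eta$, so $A_\ell^*\le\eta^*$.

Choose $B_k\subset\{\eta>\eta^*-1/k\}$ with $0<\mu(B_k)<1/k$, and replace $s$ on $B_k$ by a constant $K$. As $K\to\infty$, the ratio at every $x\notin B_k$ tends to $\alpha(B_k)/\mu(B_k)>\eta^*-1/k$. For large $K$ we thus obtain $s_k$ with $A_\ell(s_k)\ge\eta^*-3/k$.

For $x\notin B_k$, the numbers $\alpha(Q_x)$ and $\mu(Q_x)$ change by at most $1/k$. Dominated convergence gives $A(s_k)\to A(s)$. Starting from any suboptimal $s$ proves inconsistency.

**Part (b).** We add a small noise to the scores and then sort. The noise costs $o(\delta)$, while sorting gains order $\delta$.

Fix $c,\delta_0>0$ such that $\ell,\ell'\ge c$ on $[-2\delta_0,2\delta_0]$. Let $0<\delta\le\delta_0$, let $\xi$ be an independent random sign, and let $\nu$ be the law of $s(x)+\delta\xi$ for $x\sim\alpha$. Then $p_\nu(z)=\frac12[p(z-\delta)+p(z+\delta)]$. Define

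$$
\tilde r(z)=\tfrac12[r(z-\delta)+r(z+\delta)],\qquad\tilde A=\int\frac{p_\nu}{\tilde r}\,d\nu .
$$

*Cost of the noise.* The functions $0\le p\le r$ have $K$-Lipschitz derivatives, where $K=L/\pi$. Being nonnegative on $\mathbb R$, they satisfy $|p'|^2,|r'|^2\le2Kr$. Fix $z=s(x)$, and put $f=p(z)/r(z)$ and $\kappa=K\delta^2/r(z)$. Taylor's formula gives

$$
\frac{p_\nu(z\pm\delta)}{\tilde r(z\pm\delta)}=\frac{f\pm a+e_1^\pm}{1\pm b+e_2^\pm}\ge(f\pm a+e_1^\pm)(1\mp b-e_2^\pm),
$$

where $|a|,|b|\le\sqrt{2\kappa}$ and $|e_i^\pm|\le\kappa$. The terms $\pm a$ and $\mp fb$ cancel when we average over the sign. The average is therefore at least $f-8\kappa$ for $\kappa\le1$, and it is always at least $f-1$. By (F1) and the inequality $\min(1,t)\le t^{3/4}$,

$$
A_\ell(s)-\tilde A\le\int_0^1\min\Big(1,\frac{8K\delta^2}{\ell(0)\tau}\Big)d\tau\le C_1\delta^{3/2}. \tag{4}
$$

*Gain from sorting.* By (F2), the functional $\Delta(\phi)=\mu(\phi)-R^*(\alpha(\phi))$ is nonnegative and concave on $[0,1]$-valued functions. Let $\phi_\theta(x')=\Pr_\xi(s(x')+\delta\xi>\theta)$. Then

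$$
\tilde r(z)-r_{\nu,R^*}(z)=\int\Delta(\phi_\theta)\,\ell'(\theta-z)\,d\theta .
$$

Suppose $|\theta-s(x)|<\delta$. Then $\phi_\theta\ge\frac12$ on $Q_x$ and $\phi_\theta\le\frac12$ off $Q_x$. Hence $\phi_\theta$ is the average of $\mathbb I_{Q_x}$ and another $[0,1]$-valued function, so $\Delta(\phi_\theta)\ge\frac12\Delta(\mathbb I_{Q_x})$. At $z=s(x)\pm\delta$ we get

$$
\tilde r(z)-r_{\nu,R^*}(z)\ge c\,\delta\,\Delta(\mathbb I_{Q_x}),\qquad p_\nu(z)\ge c\,\tau(x),\qquad r_{\nu,R^*}(z)\le\tilde r(z)\le1/\pi .
$$

Consequently,

$$
\Psi(\nu,R^*)-\tilde A\ge\pi^2c^2\delta E,\qquad E:=\int_0^1\tau\,\big(R_s(\tau)-R^*(\tau)\big)\,d\tau. \tag{5}
$$

*Conclusion.* Let $\epsilon=A_\ell^*-A_\ell(s)\le1$. Lemma 1(ii), (4) and (5) give $\pi^2c^2\delta E\le\epsilon+C_1\delta^{3/2}$. Take $\delta=\delta_0\epsilon^{2/3}$, or let $\delta\to0$ if $\epsilon=0$. This yields $E\le C_2\epsilon^{1/3}$. Since $R_s\ge R^*\ge\tau$, for every $t>0$ we have

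$$
A^*-A(s)\le\int_0^1\min\Big(1,\frac{R_s(\tau)-R^*(\tau)}{\tau}\Big)d\tau\le t+\frac E{t^2}.
$$

The infimum over $t$ is at most $2E^{1/3}$. ∎

## Appendix C PROOF OF THEOREM 2

**Part (a).** By Lemma 1 and (F2), there is a maximizing sequence of nondecreasing functions from $[0,1]$ to $[0,D]$. Helly's selection theorem and dominated convergence give a nondecreasing maximizer $s$.

Since $\ell>0$ near $0$, we have $r(\operatorname{ess\,sup}s)>0$. As $r$ is nonincreasing, $r(s(x))$ is bounded away from zero almost everywhere. Put $f(x)=p(s(x))/r(s(x))>0$. For bounded $g$, differentiation under the integral gives

$$
\frac{d}{dt}A_\ell(s+tg)\Big|_{t=0}=\iint\ell'\big(s(x)-s(x')\big)\big(g(x)-g(x')\big)\frac{\eta(x)-f(x')}{r(s(x'))}\,d\mu(x)\,d\alpha(x').
$$

Since $d\alpha=\eta\,d\mu$, this equals $\int gG\,d\mu$ for a function $G$ satisfying

$$
G(x)\le C\eta(x)-b(s(x)),\qquad b(z)=\int\ell'(z-s(x'))\frac{f(x')}{r(s(x'))}\,d\alpha(x'),
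$$

with a finite constant $C$.

The function $b$ is continuous. It is positive at $z_0=\lim_{x\downarrow0}s(x)$, because $\ell'>0$ near $0$. Hence $G<0$ on some interval $(0,\theta)$. If $B=(0,\theta)\cap\{s\ge t_0\}$ had positive measure for some $t_0>0$, lowering $s$ slightly on $B$ would increase $A_\ell$. So $s=0$ almost everywhere on $(0,\theta)$.

As $\eta$ is not constant there, $R_s>R^*$ on an interval of recalls. Thus $A(s)<A^*$.

**Part (b).** Fix $\delta\in(0,1)$ and a $[0,1]$-valued $s$. For $z\in[0,1]$ we have $p(z)\le4$ and $r(z)\ge N(1-z)^2$. The points outside $Q=\{s>1-\delta\}$ therefore contribute at most $4/(N\delta^2)$ to $A_\ell(s)$.

For $x\in Q$, the function $\phi=\ell(s(\cdot)-s(x))/(1+\delta)^2$ takes values in $[0,1]$, and it is at least $(\frac{1-\delta}{1+\delta})^2$ on $Q$. If $\alpha(Q)>0$, then by (F2) the ratio at $x$ satisfies

$$
\frac{\alpha(\phi)}{\mu(\phi)}\le\frac{\Gamma}{\alpha(\phi)}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac{\Gamma}{\alpha(Q)} .
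$$

Integrate over $Q$, then let $N\to\infty$ and $\delta\to0$. This proves that the limit superior is at most $\Gamma$.

Conversely, let $s$ be the indicator of an optimal set with recall $\tau$, which exists by (F4). Since $\ell(-1)=0$, we have $A_\ell(s)\ge\tau^2/R^*(\tau)$ for every $N$.

For the example, apply (F3) to $R(\tau)=\max(\tau,\tau^2/\theta)$. Then $\Gamma=\theta$ and $A^*=\theta+\theta\log(1/\theta)$. The function $s=\mathbb I(\eta=1)$ has $A_\ell(s)\ge\theta$. It has $R_s(\tau)=\tau$ for $\tau\le\theta$, and $R_s(\tau)\ge N(\tau-\theta)$ for $\tau>\theta$. Hence $A(s)\to\theta$. ∎

## Appendix D PROOF OF THEOREM 3

Let $\ell$ be balanced and fix $s$. For a measurable set $B$, define the soft and hard ranks of $x$ relative to $B$ by

$$
r_B(x)=\int_B\ell(s(x')-s(x))\,d\mu(x'),\qquad h_B(x)=\mu(B\cap Q_x).
$$

In this section, $r$ and $h$ without a subscript refer to the whole space. Both ranks are nondecreasing as $x$ moves down the ranking. Condition (2) with constant $Z$ gives $\ell(0)\ge1/2$. Applying (2) also to the law of $s$ on $B$, and using (F1), we obtain

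$$
\tfrac12h_B\le r_B\le\mu(B),\qquad\int_Br_B\,d\mu\ge\tfrac12\mu(B)^2=\int_Bh_B\,d\mu. \tag{6}
$$

**Lemma 2.** *Let $\sigma>0$ and $\varphi(t)=\sigma/(\sigma+t)$. If $b\ge0$ is nondecreasing down the ranking, then*

$$
\int_B\varphi(r_B+b)\,d\mu\le\int_B\varphi(h_B+b)\,d\mu .
$$

*Proof.* Put $\omega=-\varphi'(r_B+b)\ge0$. By convexity,

$$
\varphi(h_B+b)-\varphi(r_B+b)\ge\omega\,(r_B-h_B).
$$

The function $\omega$ is nonincreasing down the ranking, so each set $\{\omega>t\}$ is a top segment. On $B_t=B\cap\{\omega>t\}$ we therefore have $h_B=h_{B_t}$ and $r_B\ge r_{B_t}$. By (6),

$$
\int_B\omega\,(r_B-h_B)\,d\mu=\int_0^\infty\!\!\int_{B_t}(r_B-h_B)\,d\mu\,dt\ge0.\qquad∎
$$

**Step 1: decomposition into level sets.** For $v\in(0,1)$, let $S_v=\{\eta>v\}$ and $\sigma_v=\mu(S_v)$. Using $\eta=\int_0^1\mathbb I_{S_v}\,dv$ twice gives

$$
A_\ell(s)=\int_0^1\!\!\int_0^1\!\!\int_{S_u}\frac{r_{S_v}}{r}\,d\mu\,du\,dv .
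$$

The same formula with hard ranks gives $A(s)$. Levels with $\sigma_v=0$ contribute nothing and are omitted. Inside integrals over $u$ and $v$, we abbreviate

$$
S=S_v,\quad\sigma=\sigma_v,\quad B=S_u\setminus S_v,\quad w=h_{S^c},\quad\varphi(t)=\frac{\sigma}{\sigma+t}.
$$

For the ranking by $\eta$, every level set is a top segment. The innermost hard integral then equals $\min(\sigma_u,\sigma_v)+\int_0^{\mu(B)}\varphi(t)\,dt$. In particular,

$$
V:=\int_0^12v\sigma_v\,dv=\iint\min(\sigma_u,\sigma_v)\,du\,dv\le A^*. \tag{7}
$$

By (F1), $\int_0^{\mu(B)}\varphi\,dt=\int_B\varphi(h_B)\,d\mu$ for the ranking by $s$. Subtracting, we get

$$
A^*-A_\ell(s)=\int_0^1\!\!\int_S\eta\,\frac{r_{S^c}}{r}\,d\mu\,dv+\iint_{u<v}\int_B\Big[\varphi(h_B)-\frac{r_S}{r}\Big]d\mu\,du\,dv. \tag{8}
$$

The same identity with hard ranks holds for $A^*-A(s)$.

**Step 2: a lower bound on the surrogate gap.** Define the nonnegative quantities

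$$
e_v=\int_S\frac{w}{\sigma+w}\,d\mu,\qquad J=\int_0^1v\,e_v\,dv,\qquad D=\iint_{u<v}\int_B[\varphi(h_B)-\varphi(w)]\,d\mu\,du\,dv .
$$

By (6),

$$
\frac{r_{S^c}}{r}=\frac{r_{S^c}}{r_S+r_{S^c}}\ge\frac{w/2}{\sigma+w/2}\ge\frac12\cdot\frac{w}{\sigma+w}.
$$

Since $\eta>v$ on $S$, the first term of (8) is at least $J/2$.

For the second term, put $b=h_{S_u^c}$, so that $w=h_B+b$. By (6), $r_S/r\le\varphi(r_B+b/2)$. Lemma 2 and the convexity of $\varphi$ give

$$
\int_B\frac{r_S}{r}\,d\mu\le\int_B\varphi(h_B+b/2)\,d\mu\le\frac12\int_B[\varphi(h_B)+\varphi(w)]\,d\mu .
$$

So the second term of (8) is at least $D/2$. We have proved the rearrangement inequality

$$
\epsilon=A^*-A_\ell(s)\ge\tfrac12(J+D)\ge0. \tag{9}
$$

For atomless $P$, (F4) and (F5) give $A_\ell^*\ge A^*$, and hence $A_\ell^*=A^*$.

**Step 3: an upper bound on the regret.** The hard version of (8) reads $A^*-A(s)=I_1+D+I_2$, where

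$$
I_1=\int_0^1\!\!\int_S\eta\,\frac wh\,d\mu\,dv,\qquad I_2=\iint_{u<v}\int_B\Big[\varphi(w)-\frac{h_S}{h}\Big]d\mu\,du\,dv .
$$

Fix $\lambda\ge1$.

*Bounding $I_1$.* Fubini's theorem and the inequality $a(a-a')_+\le(a^2-a'^2)_+$ for $a,a'\ge0$ give

$$
I_1=\int\frac1{h(x)}\int_{Q_x}\eta(x)\big(\eta(x)-\eta(x')\big)_+\,d\mu(x')\,d\mu(x)\le\int_0^12v\int_S\frac wh\,d\mu\,dv .
$$

Since $h=h_S+w$ and $h_S\le\sigma$,

$$
\frac wh\le\mathbb I(h_S<\sigma/\lambda)+\min\Big(\lambda,\frac\sigma{h_S}\Big)\cdot\frac{w}{\sigma+w}.
$$

The last two factors are monotone along the ranking in opposite directions. By (F1), the first of them has average $1+\log\lambda$ on $S$. Chebyshev's integral inequality yields $\int_S(w/h)\,d\mu\le\sigma/\lambda+(1+\log\lambda)e_v$. Therefore

$$
I_1\le V/\lambda+2(1+\log\lambda)J. \tag{10}
$$

*Bounding $I_2$.* Let $k(x)=\sigma-h_S(x)$ be the mass of $S$ ranked below $x$. Then

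$$
\varphi(w)-\frac{h_S}{h}=\frac{wk}{(\sigma+w)h}\le\frac k{\sigma+w}.
$$

Put $\Lambda=\lambda^4$, and split $B$ according to whether $\sigma+w\le\Lambda\sigma$.

On the part where this holds, enlarge $B$ to $S^c$. Fubini's theorem and (F1) give

$$
\int_{S^c}\frac{k\,\mathbb I(\sigma+w\le\Lambda\sigma)}{\sigma+w}\,d\mu=\int_S\log\min\Big(1+\frac w\sigma,\Lambda\Big)\,d\mu\le(1+\log\Lambda)\,e_v .
$$

Here we used $\log\min(1+t,\Lambda)\le(1+\log\Lambda)\frac t{1+t}$. For $1+t\le\Lambda$ this follows from $\frac{1+t}{t}\log(1+t)\le1+\log(1+t)$, and for larger $t$ it follows by monotonicity. After integration over $u<v$, this part contributes at most $(1+4\log\lambda)J$.

On the other part,

$$
\frac k{\sigma+w}\le\min\Big(\frac1\Lambda,\frac\sigma{h_B}\Big)\le\frac1\lambda\Big(\frac\sigma{h_B}\Big)^{3/4}.
$$

By (F1), the integral of the right side over $B$ is at most $4\sigma_v^{3/4}\sigma_u^{1/4}/\lambda$. The weighted AM–GM inequality gives

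$$
\iint_{u<v}\sigma_v^{3/4}\sigma_u^{1/4}\,du\,dv\le\iint_{u<v}\Big[\frac34\sigma_v\Big(\frac vu\Big)^{1/2}+\frac14\sigma_u\Big(\frac uv\Big)^{3/2}\Big]du\,dv\le V,
$$

because $\int_0^v(v/u)^{1/2}du=2v$ and $\int_u^\infty(u/v)^{3/2}dv=2u$. Hence

$$
I_2\le(1+4\log\lambda)J+4V/\lambda. \tag{11}
$$

**Step 4: conclusion.** Combining (7), (9), (10) and (11),

$$
A^*-A(s)\le D+(3+6\log\lambda)J+\frac{5A^*}\lambda\le(6+12\log\lambda)\,\epsilon+\frac{5A^*}\lambda .
$$

Take $\lambda=A^*/\epsilon\ge1$, or let $\lambda\to\infty$ if $\epsilon=0$. This proves (a).

**Part (b).** Let $\ell$ now be arbitrary. Take an atomless $P$ with prior $\pi$ and $\eta\in\{0,1\}$. Then $A^*=A_\ell^*=1$, and the negatives have $\mu$-mass $1/\pi-1\ge1$.

Give the positives score $0$, a set of negatives of mass $\epsilon$ score $t>0$, and the remaining negatives score $-1/t$. As $t\to0$, $A_\ell(s)\to1/(1+\epsilon)>1-\epsilon$. For every $t>0$,

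$$
1-A(s)=\int_0^1\frac{\epsilon}{\tau+\epsilon}\,d\tau=\epsilon\log(1+1/\epsilon).\qquad∎
$$

## Appendix E PROOF OF THEOREM 4

**Balanced surrogates.** Suppose that (a) holds. Part (c) is contained in Theorem 3.

For (b), note that $\Phi$ is affine across each group of tied scores, and hence so is $\bar\Phi$. Thus $\bar s$ is almost everywhere a nondecreasing function of $s$. It turns each maximal interval on which $\bar\Phi$ is affine into one tie. Outside the interiors of these intervals, $\bar\Phi=\Phi$. With random tie-breaking, the curve of $\bar s$ is therefore $\bar\Phi$, and

$$
\bar R(\tau):=R_{\bar s}(\tau)=\min\{t:\bar\Phi(t)\ge\tau\}.
$$

The function $\bar R$ satisfies the conditions of (F3). Since $\Phi\le\bar\Phi$, we have $\mu\{s>\theta\}\ge\bar R(\alpha\{s>\theta\})$ for all $\theta$.

Let $\nu$ be the law of $s$ under $\alpha$. Apply Lemma 1(i) to $P$, and then Lemma 1(ii) and (9) to $P_{\bar R}$:

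$$
A_\ell(s)\le\Psi(\nu,\bar R)\le A_\ell^*(P_{\bar R})\le A^*(P_{\bar R})=\int_0^1\frac{\tau}{\bar R(\tau)}\,d\tau=A(\bar s).
$$

This proves (b). By (F5), $A^*_{\mathcal H}\le\sup_{\mathcal H}A_\ell$, and together with (b) this gives (d).

**Unbalanced surrogates.** Suppose that (a) fails. Take an atomless distribution consisting of two groups, with $\eta=1$ and $\eta=1/2$ respectively, whose masses are in the ratio $\sigma:1$. We find $s_1$ with $A_\ell(s_1)>A^*$. This refutes (c), and it refutes (b) because $A(\bar s_1)\le A^*$.

If $\ell$ is unbounded, Theorem 1(a) gives $A_\ell^*=1>A^*$.

If $\ell$ is bounded, there are i.i.d. $Z,Z'$ with $\kappa=\mathbb E\,\ell(Z'-Z)<1/2$. By truncation we may take them bounded. Give the first group the score $K$, and give the second group scores distributed as $Z$. As $K\to\infty$, the ratio tends to $1$ on the first group. At a point of the second group with score $z$, it tends to

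$$
\frac12+\frac12\cdot\frac{\sigma}{\sigma+\rho(z)},\qquad\rho(z)=\mathbb E\,\ell(Z'-z).
$$

The optimal ranking has the same precisions, with $\rho(Z)$ replaced by a uniform variable $U$ on $[0,1]$. For large $\sigma$,

$$
\mathbb E\frac\sigma{\sigma+\rho(Z)}\ge1-\frac\kappa\sigma>1-\frac1{2\sigma}+\frac1{3\sigma^2}\ge\mathbb E\frac\sigma{\sigma+U}.
$$

So a large $K$ gives the required $s_1$.

It remains to refute (d). Call the above feature $x_1$ and its optimal AUPRC $A_1^*$. Choose $a\in(A_1^*,A_\ell(s_1))$, and note that $\pi\le A_1^*<a<1$. Add a feature $x_2$ that is independent of $x_1$ given $y$, as follows.

- For positives, $x_2$ is uniform on $[1,2]$.
- For negatives, $x_2$ is uniform on $[1,2]$ with probability $\frac{\pi(1-a)}{a(1-\pi)}$, and uniform on $[0,1)$ otherwise.

Then $P(y=1\mid x_2)=a\,\mathbb I(x_2\ge1)$. The score $s_2=x_2$ is tie-free and has $A(s_2)=a$. Moreover, $A_\ell(\lambda s_2)\le a$ for all $\lambda>0$.

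Let $\mathcal H=\{\lambda s_1,\lambda s_2:\lambda>0\}$. Every maximizing sequence for $A_\ell$ in $\mathcal H$ eventually consists of multiples of $s_1$. Their calibrations depend on $x_1$ only, so their AUPRC is at most $A_1^*<a\le A^*_{\mathcal H}$. ∎

## Appendix F PROOF OF THEOREM 5

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Let $\hat P$ be the empirical distribution, and consider a class of sets with growth function $\Pi$. Each of the two quantities

$$
\sup_C\frac{P(C)-\hat P(C)}{\sqrt{P(C)}},\qquad\sup_C\frac{\hat P(C)-P(C)}{\sqrt{\hat P(C)}}
$$

is at most $2\sqrt{(\log\Pi(2n)+\log(4/\delta))/n}$ with probability at least $1-\delta$.

Apply this, with $\delta/2$ in place of $\delta$, to the sets $Q\times\{\pm1\}$ and $Q\times\{1\}$, where $Q$ ranges over the threshold sets in the theorem. Here $\Pi(2n)\le2(2n+1)^d$. With probability at least $1-\delta$, all these sets satisfy

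$$
\Big|\sqrt{P(C)}-\sqrt{\hat P(C)}\Big|\le\xi:=2\sqrt{\frac{d\log(2n+1)+\log(16/\delta)}n}. \tag{12}
$$

Let $s\in\mathcal H$ and let $g$ be nondecreasing. After averaging over the tie-breaking variable, the indicator of a top segment of $g\circ s$ is a convex combination of the indicators of two threshold sets of $s$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex, so (12) extends to these top segments.

**Comparing the two areas.** Let $A$ and $\hat A$ be the AUPRC of $g\circ s$ under $P$ and $\hat P$, and put $\hat\pi=m/n>0$. Let $\rho(a)^2$ be the least value of $P(Q)$ over top segments with $P(Q,\ y=1)\ge a^2$. Define $\hat\rho$ in the same way for $\hat P$. Then

$$
\pi A=\int_0^{\sqrt\pi}\frac{2a^3}{\rho(a)^2}\,da,\qquad\rho(a)\ge a,
$$

and likewise for $\hat P$.

For $\xi<b\le\sqrt{\hat\pi}$, (12) gives $b-\xi\le\sqrt\pi$ and

$$
\rho(b-\xi)\le\hat\rho(b)+\xi\le\hat\rho(b)(1+\xi/b).
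$$

We have $(1-t)^3(1+t)^{-2}\ge1-5t$ on $[0,1]$, and $1-5t<0$ for $t\ge1$. Hence

$$
\pi A\ge\int_0^{\sqrt{\hat\pi}}\frac{2b^3}{\hat\rho(b)^2}\Big(1-\frac{5\xi}b\Big)db\ge\hat\pi\hat A-10\,\xi\sqrt{\hat\pi}.
$$

The same argument applies with $P$ and $\hat P$ exchanged. With $M=\max(\pi,\hat\pi)$, we obtain $|\pi A-\hat\pi\hat A|\le10\xi\sqrt M$. By (12), also $|\pi-\hat\pi|\le2\xi\sqrt M$. Therefore

$$
|A(g\circ s)-\hat A(g\circ s)|\le\frac{12\xi}{\sqrt M}\le\zeta. \tag{13}
$$

**The two claims.** Theorem 4(b), applied to $\hat P$, gives $\widehat{\mathrm{AP}}(s)\le\hat A(\hat s)$. Together with (13), this is the first claim.

For the second claim, fix a tie-free $s'\in\mathcal H$. Its training scores are almost surely distinct. Let $N_k$ be the number of negatives ranked above the $k$-th positive. Since $\ell(0)\ge1/2$ and $t\mapsto t/(t+N_k)$ is nondecreasing and concave, Jensen's inequality gives

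$$
\lim_{\lambda\to\infty}\widehat{\mathrm{AP}}(\lambda s')=\frac1m\sum_{k=1}^m\frac{k-1+\ell(0)}{k-1+\ell(0)+N_k}\ge\frac1m\sum_{k=1}^m\int_{k-1}^k\frac{t\,dt}{t+N_k}=\hat A(s').
$$

By (13), $\hat A(s')\ge A(s')-\zeta$. Applying this to a fixed sequence of tie-free members whose AUPRC tends to $A^*_{\mathcal H}$ yields $\sup_{\mathcal H}\widehat{\mathrm{AP}}\ge A^*_{\mathcal H}-\zeta$. Combining this with the first claim completes the proof. ∎
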